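# Prediction Accuracy and Overfitting in Multi-source Multi-target Domain Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When many target domains share $N$ data sources, one can train a model predictor that maps mixture weights to the solution of the weighted empirical risk minimization (ERM) problem. We ask whether a more accurate predictor yields better models, and show that it can yield polynomially worse ones. Consider Lipschitz, strongly convex losses with condition number $\kappa$, in any dimension, with $m$ samples per source and $N>16m$. Among predictors that match the ERM solutions to squared error $\varepsilon$, the best possible excess risk on the worst mixture is
$$\frac1m\min\{\kappa,\ \sqrt m,\ m^{1/3}+\varepsilon^{-1/2}\}$$
up to logarithmic factors. For nonsmooth losses, exact ERM therefore has rate $m^{-1/2}$, while the minimax rate is $m^{-2/3}$. Stochastic gradient descent (SGD) attains the whole trade-off through its stopping time. We also determine how the minimax rate depends on the numbers of targets and sources.

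## 1 Introduction

In federated and personalized learning, one pool of data serves many users. We observe $m$ i.i.d. samples $z_{j,1},\dots,z_{j,m}$ from each of $N$ independent sources $\mathcal D_j$, with empirical distributions $\widehat{\mathcal D}_j$. A target domain is assigned weights $\alpha$ in the simplex $\Delta^N$, which define
$$P_\alpha=\sum_j\alpha_j\widehat{\mathcal D}_j,\qquad Q_\alpha=\sum_j\alpha_j\mathcal D_j,\qquad w^*(\alpha)=\arg\min_{w\in\mathcal W}P_\alpha f(w).$$
Here $f(w;z)$ is the loss and $Pf(w)$ is its mean under $z\sim P$.

Deng, Kuzborskij and Mahdavi [1] call this family of problems *co-component ERM*. For strongly convex risks, they propose to learn a predictor $h(\alpha)$, and they judge it by $\|h(\alpha)-w^*(\alpha)\|^2$. However, $w^*$ is computed from the samples. The quantity that controls the target risk, up to the discrepancy between the target and $Q_\alpha$, is
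$$\mathcal E_\alpha(w)=Q_\alpha f(w)-\min_{u\in\mathcal W}Q_\alpha f(u).$$
This raises a question: *how accurately should one predict $w^*$?* For one mixture chosen in advance, perfect accuracy is nearly optimal, by the following result applied to the $m$ tuples $(z_{1,t},\dots,z_{N,t})$.

**Theorem 1** (Single-mixture bound [2, 3]). *Let the loss be $1$-Lipschitz and $1$-strongly convex on $\mathcal W$, and fix $\alpha$. With probability at least $1-\delta$,*
$$\mathcal E_\alpha(w^*(\alpha))\lesssim \frac{\log m\,\log(e/\delta)}{m}.$$

A predictor must serve many mixtures, and in [1] the weights are themselves estimated from the source samples. We therefore study $\sup_\alpha\mathcal E_\alpha(h(\alpha))$.

Existing results leave this quantity undetermined. Covering the simplex in Theorem 1 gives $\tilde O(N/m)$, which is vacuous when there are more sources than samples per source. The bounds of [4, 5], and the bound of [6] for all scalarizations, rest on uniform convergence over the hypothesis class. For convex losses this can require $m$ linear in the dimension [7]. Wegel et al. [8] estimate the whole Pareto set by exploiting low-dimensional structure in the parameters of the distributions. Overfitting by ERM and by multi-pass SGD is known for a single convex problem [2, 7, 9], but there strong convexity removes it. We show that with shared sources it does not.

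**Our contributions.** The rates below omit logarithmic factors.

- In Section 2 we show that $K$ steps of SGD, followed by a check on the training data, give excess risk $1/K+\min\{\sqrt K,\sqrt m,\kappa\}/m$ on all mixtures at once.
- In Section 3.1 we prove matching lower bounds for every predictor of a given accuracy. Exact ERM is suboptimal once $\kappa\gg m^{1/3}$.
- In Section 3.2 we show that the minimax rate for $M$ prescribed targets is $\min\{\log M,N,\kappa,m^{1/3}\}/m$.

**Notation.** The norm is Euclidean and $\Pi_{\mathcal W}$ is the projection onto $\mathcal W$. The symbols $C$, $\lesssim$ and $\gtrsim$ involve only absolute constants. We assume $m,N\ge2$ and write $u(\alpha)$ for the minimizer of $Q_\alpha f$ over $\mathcal W$.

## 2 Early Stopping for Co-component ERM via Certified SGD

Fix a starting point $x_1\in\mathcal W$. A *word* of length $k$ is a sequence $I=(i_1,\dots,i_k)$ of sample indices in $[N]\times[m]$. It determines a run of SGD with the step sizes and averaging weights of [11]:
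$$x_{t+1}=\Pi_{\mathcal W}\Big(x_t-\tfrac2{t+1}\nabla f(x_t;z_{i_t})\Big),\qquad \beta_t=\frac{2t}{k(k+1)},\qquad \bar x_I=\sum_{t=1}^k\beta_tx_t .$$
The run also defines a lower model of the loss at *every* $z$, including unseen ones:
$$q_I(x;z)=\sum_{t=1}^k\beta_t\Big[f(x_t;z)+\langle\nabla f(x_t;z),x-x_t\rangle+\tfrac12\|x-x_t\|^2\Big].$$
In the spirit of accuracy certificates [12], we call $I$ *certified for $\alpha$* if
$$\operatorname{gap}_\alpha(I):=\sum_t\beta_tP_\alpha f(x_t)-\min_{x\in\mathcal W}P_\alpha q_I(x)\le\frac{12}k .$$
The minimum requires one projection, since $q_I$ has identity Hessian.

> **Algorithm 1: Certified SGD**
>
> **Input:** weights $\alpha$, number of steps $K$.
> 1. Draw $K$ independent indices $(j,i)$, with $j\sim\alpha$ and $i$ uniform in $[m]$. Call this word $I$.
> 2. If $I$ is certified for $\alpha$, output $\bar x_I$. Otherwise repeat.

Let $V_K(\alpha)$ be the set of possible outputs, and put $V_\infty(\alpha)=\{w^*(\alpha)\}$. By Lemma 1 below, each attempt succeeds with probability at least $1/2$, and every $v\in V_K(\alpha)$ has $\|v-w^*(\alpha)\|^2\le24/K$.

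### 2.1 Generalization Analysis

**Assumption 1.** *The set $\mathcal W\subset\mathbb R^d$ is compact and convex. For every $z$:*

1. *$f(\cdot;z)$ is $1$-strongly convex and $\kappa$-smooth on $\mathbb R^d$, where $\kappa\in[2,\infty]$.*
2. *$\|\nabla f(w;z)\|\le1$ for $w\in\mathcal W$.*

When $\kappa=\infty$, no smoothness is assumed and $\nabla f$ is a fixed choice of subgradient. For strong convexity $\mu$ and gradient bound $G$, rescaling multiplies risks by $G^2/\mu$ and squared distances by $G^2/\mu^2$. We take the sample space finite to avoid questions of measurability. No bound depends on its size or on $d$.

Our main upper bound is proved in Appendix A.

**Theorem 2.** *Under Assumption 1, let $\delta\in(0,1)$ and $n=m/\log(2Nm/\delta)$. With probability at least $1-\delta$, simultaneously for all $\alpha\in\Delta^N$, $K\in\mathbb N\cup\{\infty\}$ and $v\in V_K(\alpha)$,*
$$\mathcal E_\alpha(v)\lesssim\log^2m\left(\frac1K+\frac{\min\{\sqrt K,\sqrt n,\kappa\}}n\right).$$

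The weights may thus depend on the data in any way. For nonsmooth losses the bound is smallest at $K\approx n^{2/3}$, long before SGD completes a pass over even one source.

## 3 Multiple Target Domains: The Price of Accurate Prediction

### 3.1 All Mixtures: The Trade-off between Accuracy and Risk

A *predictor* uses the source samples to produce a map $h:\Delta^N\to\mathcal W$. It is *$\varepsilon$-accurate* if $\|h(\alpha)-w^*(\alpha)\|^2\le\varepsilon$ for all samples and all $\alpha$.

**Definition 1** (Risk at accuracy $\varepsilon$). *With the outer supremum over all losses and domains satisfying Assumption 1, let*
$$\mathfrak R(\varepsilon)=\sup_{f,\mathcal W}\ \inf_{h\ \varepsilon\text{-accurate}}\ \sup_{\mathcal D_1,\dots,\mathcal D_N}\mathbb E\sup_{\alpha\in\Delta^N}\mathcal E_\alpha(h(\alpha)).$$

Thus $\mathfrak R(0)$ is the worst-case risk of exact ERM, and $\mathfrak R(\infty)$ is the unrestricted minimax risk.

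**Theorem 3.** *Let $N>16m$, $\varepsilon\in[0,\infty]$ and $H=\min\{\kappa,\sqrt m,m^{1/3}+\varepsilon^{-1/2}\}$. Then*
$$\frac Hm\ \lesssim\ \mathfrak R(\varepsilon)\ \lesssim\ \frac Hm\,\log^2m\,\log(Nm).$$
*The upper bound holds for every $N$ and is attained by Algorithm 1.*

The proof is in Appendices B and C. Up to logarithms, there are two regimes.

- If $\kappa\lesssim m^{1/3}$, the rate is $\kappa/m$ for every $\varepsilon$, so accuracy is harmless.
- If $\kappa\gg m^{1/3}$, the rate is $m^{-2/3}$ for $\varepsilon\ge m^{-2/3}$. As $\varepsilon$ decreases further, it *grows* like $1/(m\sqrt\varepsilon)$ until it reaches the ERM rate $\min\{\kappa,\sqrt m\}/m$.

**Scope of the lower bound.** The term $1/(m\sqrt\varepsilon)$ applies to any solver or network, even one that knows the source distributions. We construct mixtures for which *every* point near $w^*(\alpha)$ has large excess risk. This does not contradict [1], whose guarantees concern the average prediction error.

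### 3.2 Finitely Many Targets: Saturation of the Minimax Rate

Let $\mathfrak R_M$ be defined like $\mathfrak R(\infty)$, with $\Delta^N$ replaced by the worst set of $M$ weight vectors fixed before sampling.

**Theorem 4.** *Let $M\ge2$, $N\ge17$ and*
$$H_M=\min\{\log M,\ N,\ \kappa\log N,\ m^{1/3}\log^{2/3}N,\ m\}.$$
*Then*
$$\frac{H_M}{m\log m}\ \lesssim\ \mathfrak R_M\ \lesssim\ \frac{H_M\log^3m}m .$$

Up to logarithms, a union bound over targets is therefore tight until $\log M$ reaches $\min\{N,\kappa,m^{1/3}\}$. Further targets cost nothing. This is a statistical counterpart to the computational phase transition in [1].

## 4 Discussion and Conclusions

We determined, up to logarithmic factors, how the accuracy of a model predictor limits its worst-case excess risk. For ill-conditioned losses, the best predictor deliberately stays away from the ERM solution. Three questions remain open.

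**Specific weight estimators.** Our lower bounds use either exponentially many fixed targets or one weight vector that depends on the sample. We do not show that the weight estimator of [1] selects such a vector.

**Exact ERM with fewer sources.** Theorem 4 covers all $N\ge17$, but we determine the rate of exact ERM for all $\kappa$ only when $N>16m$.

**Logarithmic factors.** The factor $\log^2m$ comes from summing over scales. We do not know whether it is needed.

## A Proof of Theorem 2: Generalization of Algorithm 1

### A.1 Proof Sketch

Write $f=q_I+R_I$, where $R_I\ge0$. Carmon, Livni and Yehudayoff [10] use such a splitting with one tangent at the population optimum, and then cover the domain, which costs a factor $d$. We instead chain over lower models from certified words of lengths $1,2,4,\dots$. A word of length $k$ costs about $k\log(Nm)$ in a union bound, as in sample compression [13] and in covers built from SGD trajectories [14].

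Consecutive models differ by an affine function, which is also a difference of two nonnegative remainders of mean about $1/k$. Its increment over a distance $r$ thus has variance about $r/k$. Each level then contributes $\sqrt{r/m}$ to the deviation. Balancing this against the quadratic growth $r^2$ gives $r^2\approx m^{-2/3}$.

### A.2 Technical Lemmas

Assumption 1 gives $\|x-y\|^2\le\langle\nabla f(x;z)-\nabla f(y;z),x-y\rangle\le2\|x-y\|$ on $\mathcal W$. Hence $\operatorname{diam}\mathcal W\le2$ and $\mathcal E_\alpha\le2$. When $\alpha$ is fixed, we write $P,Q,w^*,u$ without it, and put $F^*=Pf(w^*)$.

**Lemma 1** (Certificates). *A word of length $k$ drawn as in Algorithm 1 is certified with probability at least $1/2$. Every certified word satisfies*
$$\min_{\mathcal W}Pq_I\ge F^*-\frac{12}k,\qquad Pf(\bar x_I)\le F^*+\frac{12}k,\qquad \|\bar x_I-w^*\|^2\le\sum_t\beta_t\|x_t-w^*\|^2\le\frac{24}k .$$

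*Proof.* Let $g_t$ be the gradient used at step $t$. For $x\in\mathcal W$, nonexpansiveness of the projection and $\|g_t\|\le1$ give
$$\langle g_t,x_t-x\rangle-\tfrac12\|x_t-x\|^2\le\tfrac{t-1}4\|x_t-x\|^2-\tfrac{t+1}4\|x_{t+1}-x\|^2+\tfrac1{t+1}.$$
Multiplying by $\beta_t$ and summing yields
$$\sum_t\beta_t\Big[\langle g_t,x_t-x\rangle-\tfrac12\|x_t-x\|^2\Big]\le\frac2{k+1}-\frac12\|x_{k+1}-x\|^2.\tag{1}$$
At $x=w^*$ the left side has nonnegative mean, so $\mathbb E\|x_{k+1}-w^*\|^2\le4/(k+1)$.

The vectors $\zeta_t=P\nabla f(x_t)-g_t$ are martingale differences. Their weighted sum $\zeta=\sum_t\beta_t\zeta_t$ has $\mathbb E\|\zeta\|^2\le\sum_t\beta_t^2\le2/(k+1)$. By (1),
$$\operatorname{gap}_\alpha(I)\le\frac2{k+1}+\sum_t\beta_t\langle\zeta_t,x_t-w^*\rangle+\max_x\Big[\langle\zeta,w^*-x\rangle-\tfrac12\|x_{k+1}-x\|^2\Big].$$
The maximum is at most $\|\zeta\|^2+\frac12\|x_{k+1}-w^*\|^2$, so $\mathbb E\operatorname{gap}_\alpha(I)\le6/(k+1)$.

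Since $q_I\le f$, we have $\min_{\mathcal W}Pq_I\le F^*\le\sum_t\beta_tPf(x_t)$. The gap is therefore nonnegative, and Markov's inequality gives the first claim. The others follow from the same two inequalities, convexity, and $Pf(x)\ge F^*+\frac12\|x-w^*\|^2$ on $\mathcal W$. ∎

Put $\rho(k)=\min\{\sqrt k,\kappa\}$.

**Lemma 2** (Remainders). *Let $I$ have length $k\ge1$, and let $R=f-q_I$.*

*(a) $R\ge0$ on $\mathbb R^d$. If $\kappa<\infty$, then $\|\nabla R\|^2\le2\kappa R$. For $x,y\in\mathcal W$,*
$$R(x;z)\le2R(y;z)+\min\{4\|x-y\|,\ \kappa\|x-y\|^2\}.$$

*(b) If $I$ is certified for $\alpha$, $k\le K$ and $v\in V_K(\alpha)$, then for all $z$,*
$$R(v;z)\lesssim\frac{\rho(k)}k,\qquad\|\nabla R(v;z)\|\lesssim\frac{\rho(k)}{\sqrt k},\qquad Pf(v)-\min_{\mathcal W}Pq_I\le\frac{24}k .$$

*Proof.* Strong convexity of $f$ makes $R$ nonnegative and convex. Its (sub)gradient
$$\nabla R(x;z)=\sum_t\beta_t\big[\nabla f(x;z)-\nabla f(x_t;z)-(x-x_t)\big]$$
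has norm at most $4$ on $\mathcal W$. If $\kappa<\infty$, then $R$ is $\kappa$-smooth, so
$$0\le R\big(x-\nabla R(x)/\kappa\big)\le R(x)-\|\nabla R(x)\|^2/(2\kappa).$$
Consequently $R(x)\le R(y)+\sqrt{2\kappa R(y)}\,\|x-y\|+\frac\kappa2\|x-y\|^2\le2R(y)+\kappa\|x-y\|^2$. This proves (a).

For (b), Lemma 1 gives the last inequality, and also $\sum_t\beta_td_t^2\le96/k$ for $d_t=\|v-x_t\|$. The first two follow by Cauchy–Schwarz from
$$R(v;z)\le\sum_t\beta_t\min\{2d_t,\kappa d_t^2\},\qquad\|\nabla R(v;z)\|\le\sum_t\beta_t\min\{4,2\kappa d_t\}.\qquad∎$$

We use two standard inequalities [15, Section 5]. Let $\widetilde{\mathcal D}$ be the empirical distribution of $m$ i.i.d. draws from $\mathcal D$, and let $\lambda\ge1$. Each of the following holds with probability at least $1-e^{-\lambda}$.

- *Talagrand's inequality.* For a class of functions with $|g|\le b$ and $\mathcal Dg^2\le\sigma^2$, the variable $Z=\sup_g|(\mathcal D-\widetilde{\mathcal D})g|$ satisfies $Z\lesssim\mathbb EZ+\sigma\sqrt{\lambda/m}+b\lambda/m$.
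- *The relative VC inequality.* All sets $E$ in a nested family satisfy $\mathcal D(E)\le2\widetilde{\mathcal D}(E)+C(\lambda+\log m)/m$.

For the empty word, set $q_\varnothing(x;z)=\frac12\|x-x_1\|^2$. Every difference $q_I-q_J$ is then affine in $x$.

**Lemma 3** (Concentration over words). *With probability at least $1-\delta$, the following hold for all $\alpha$ and all words $I,J$ of total length $k\ge1$.*

*(i) Let $a(z)$ be the gradient of $(q_I-q_J)(\cdot;z)$, and let $B=\max_z\|a(z)\|$. For all $\theta\in\mathbb R^d$,*
$$|(Q_\alpha-P_\alpha)\langle a,\theta\rangle|\lesssim\sqrt{\frac kn\,Q_\alpha\langle a,\theta\rangle^2}+B\|\theta\|\Big(\frac1{\sqrt n}+\frac kn\Big).$$

*(ii) If $I,J$ are nonempty, every set $E=\{z:(f-q_I)(\bar x_J;z)>\tau\}$ satisfies $Q_\alpha(E)\le2P_\alpha(E)+Ck/n$.*

*Proof.* It suffices to treat each single source $j$. The general case follows by averaging over $j$, using concavity of the square root in (i).

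Fix $j,I,J$ and condition on the samples named in $I,J$. This fixes $a$, $B$ and the nested family of sets $E$. In the sample of source $j$, replace the named points by fresh draws. The resulting $\widetilde{\mathcal D}_j$ comes from a conditionally i.i.d. sample, and it is within $k/m$ of $\widehat{\mathcal D}_j$ in total variation. Both claims absorb this difference, so we may prove them for $\widetilde{\mathcal D}_j$.

Take $\lambda=3k\log(2Nm/\delta)$, so that $\lambda/m=3k/n$. The relative VC inequality gives (ii).

For (i), assume $B>0$. The right side is then a norm in $\theta$. On its unit ball,
$$\|\theta\|\le\sqrt n/B,\qquad\mathcal D_j\langle a,\theta\rangle^2\le n/k,\qquad|\langle a,\theta\rangle|\le n/k.$$
Also $\mathbb E\|(\mathcal D_j-\widetilde{\mathcal D}_j)a\|\le B/\sqrt m$. All three terms in Talagrand's inequality are therefore $O(1)$, and (i) follows by homogeneity.

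There are at most $(2Nm)^k$ pairs of total length $k$. The failure probability is at most $2N\sum_{k\ge1}(2Nm)^k(\delta/2Nm)^{3k}\le\delta$. ∎

### A.3 Proof of Theorem 2

The bound is trivial if $n<1$, so assume $n\ge1$. Work on the event of Lemma 3, and fix $\alpha$, $K$ and $v\in V_K(\alpha)$. Put
$$\Gamma=\min\{\sqrt K,\sqrt n,\kappa\}/n,\qquad\gamma=\Gamma\log m.$$
Let $T=2^S$ be the largest power of two with $T\le K$ and $T\rho(T)\le n$, and write $\rho=\rho(T)$. Then $T\le n$ and $S+1\lesssim\log m$. By maximality, either $2T>K$ or $2T\rho(2T)>n$. Since $\rho(2T)\le\sqrt2\rho\le\sqrt2\,n\Gamma$, in both cases
$$1/T\lesssim1/K+\Gamma.\tag{2}$$
For $0\le s\le S$, choose a certified word of length $k_s=2^s$. Denote its model by $q_s$ and its remainder by $R_s=f-q_s$. Let $q_{-1}=q_\varnothing$.

**Step 1: the remainders at $v$.** We claim that
$$QR_s(v)\lesssim1/k_s+\gamma.\tag{3}$$
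For $\tau>0$, let $k(\tau)=\min\{K,\lceil1536\min(\tau^{-2},\kappa/\tau)\rceil\}$. If $k(\tau)=K$, put $y=v$. Otherwise take any $y\in V_{k(\tau)}(\alpha)$, so that $\|v-y\|^2\le96/k(\tau)$.

In both cases $y$ comes from a word of length $k(\tau)$, and $\min\{4\|v-y\|,\kappa\|v-y\|^2\}\le\tau$. By Lemma 2(a),
$$\{z:R_s(v;z)>7\tau\}\subseteq\{z:R_s(y;z)>3\tau\}\subseteq\{z:R_s(v;z)>\tau\}.$$
Apply Lemma 3(ii) to the middle set. Since probabilities are at most one,
$$Q\{R_s(v)>7\tau\}\lesssim P\{R_s(v)>\tau\}+\frac{k_s}n+\min\Big\{1,\frac Kn,\frac1{n\tau^2},\frac\kappa{n\tau}\Big\}.$$
Integrate over $0<\tau\le\max_zR_s(v;z)$. By Lemma 2(b), this interval has length $\lesssim\min\{1,\rho/k_s\}$. The left side integrates to $QR_s(v)/7$. On the right:

- The first term gives $PR_s(v)\le24/k_s$, by Lemma 2(b).
- The second gives at most $C\rho/n\le C/T\le C/k_s$.
- The third gives at most $\min\{2\sqrt K/n,\ 2/\sqrt n,\ C\kappa\log(en)/n\}\lesssim\gamma$.

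This proves (3).

**Step 2: the remainders at $u$.** Write $\mathcal E=\mathcal E_\alpha(v)$, $\theta=v-u$ and $r=\|\theta\|$, so that $r^2\le2\mathcal E$. Let $a_s$ be the gradient of $q_s-q_{s-1}$, and set
$$D=\sum_{s=0}^S|(Q-P)\langle a_s,\theta\rangle|.$$
Since $q_{-1}$ does not depend on $z$, telescoping gives $(Q-P)(q_s(v)-q_s(u))\le D$. Lemma 2(b) and $q_s\le f$ give $P(q_s(v)-q_s(u))\le24/k_s$. With (3), we obtain
$$\mathcal E+QR_s(u)=QR_s(v)+Q\big(q_s(v)-q_s(u)\big)\lesssim1/k_s+\gamma+D.\tag{4}$$
Both terms on the left are nonnegative.

**Step 3: bounding $D$.** We have $a_0=\nabla f(x_1;\cdot)$, and $a_s=\nabla R_{s-1}(v)-\nabla R_s(v)$ for $s\ge1$. Hence $\|a_s\|\lesssim\min\{1,\rho/\sqrt{k_s}\}$ for all $s$, by Lemma 2(b).

Apply Lemma 3(i) at each level. Its last terms sum to $\lesssim(S+1)r/\sqrt n+r\rho\sqrt T/n$, and its variance term at $s=0$ is at most $r/\sqrt n$. Since $T\rho\le n$,
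$$D\lesssim\frac{(S+1)r}{\sqrt T}+\Sigma,\qquad\Sigma:=\sum_{s=1}^S\sqrt{\frac{k_s}n\,Q\langle a_s,\theta\rangle^2}.\tag{5}$$

*Case $\rho=\kappa$.* Lemma 2(a) and (3) give $Q\langle a_s,\theta\rangle^2\lesssim\kappa r^2(1/k_s+\gamma)$. Since $\kappa/n\le1/T$ and $\sum_s\sqrt{k_s}\lesssim\sqrt T$,
$$\Sigma\lesssim Sr/\sqrt T+r\sqrt\gamma.$$

*Case $\rho=\sqrt T$.* Now $n\ge T^{3/2}$. We have $|\langle a_s,\theta\rangle|\lesssim r$ and
$$\langle a_s,\theta\rangle=R_{s-1}(v)-R_s(v)-R_{s-1}(u)+R_s(u).$$
The four remainders are nonnegative, so (3) and (4) give $Q\langle a_s,\theta\rangle^2\lesssim r(1/k_s+\gamma+D)$. With $b=r/\sqrt T$, this yields
$$\Sigma\lesssim S\sqrt{b/T}+\sqrt{b(\gamma+D)}.$$
Insert this in (5) and use Young's inequality to move $D$ to the left side.

In both cases we obtain
$$D\lesssim(S+1)\Big(\frac r{\sqrt T}+\frac1T\Big)+r\sqrt\gamma+\gamma.$$

**Step 4: conclusion.** Taking $s=S$ in (4) gives $\mathcal E\lesssim1/T+\gamma+D$. Substitute the bound on $D$, use $r\le\sqrt{2\mathcal E}$, and apply Young's inequality again. This gives $\mathcal E\lesssim(S+1)^2/T+\gamma$, and (2) completes the proof. ∎

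## B Lower Bound Constructions

Both constructions take a maximum over well-separated directions, a device due to Feldman [7]. In ours, mixtures of the other sources steer the solution toward one chosen direction.

Let $k\ge1$ and $N-1\ge16k$. By [16, Lemma 2.3], there are at least $((N-1)/4k)^{k/2}\ge2^k$ subsets of $[N-1]$ of size $k$ whose pairwise intersections have size at most $k/2$. Let $\mathcal C$ be a family of such sets. The unit vectors $e_A=\mathbf 1_A/\sqrt k$ satisfy $\langle e_A,e_B\rangle\le1/2$ for distinct $A,B\in\mathcal C$.

For a convex $1$-Lipschitz function $\phi$, let $\phi^L(w)=\min_{w'}\{\phi(w')+\frac L2\|w'-w\|^2\}$ be its Moreau envelope, and let $\phi^\infty=\phi$. The envelope is convex, $1$-Lipschitz, $L$-smooth, monotone in $\phi$, and at most $\phi$. For finite $L$, we have $\nabla\phi^L(w)=g$ whenever $g\in\partial\phi(w-g/L)$.

Let $\mathcal W$ be the unit ball. Each source $j<N$ is a point mass with loss $\frac12\|w\|^2-w_j$. Source $N$ has loss $\frac12\|w\|^2+\phi_z^L(w)$, with $L\le\kappa-1$. Let $\alpha^A$ put weight $1/2$ on source $N$ and $1/(2k)$ on each $j\in A$. With $w_A=e_A/(2\sqrt k)$,
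$$Q_{\alpha^A}f(w)=\tfrac12\|w-w_A\|^2+\tfrac12\,\mathbb E_{z\sim\mathcal D_N}\phi_z^L(w)+\text{const},\tag{6}$$
and likewise for $P_{\alpha^A}$ with $\widehat{\mathcal D}_N$.

These losses have gradients bounded by $2$. Replacing $f(w;z)$ by $f(2w;z)/4$ and $\mathcal W$ by $\mathcal W/2$ restores Assumption 1, and divides risks and squared distances by $4$. The proofs below work before this rescaling.

### B.1 A Lower Bound for All Predictors

**Proposition 1.** *If $k\le\kappa-1$ and $|\mathcal C|\ge2$, there is a loss for which every predictor satisfies*
$$\sup_{\mathcal D_N}\mathbb E\max_{A\in\mathcal C}\mathcal E_{\alpha^A}(h(\alpha^A))\gtrsim\min\Big\{\frac{\log|\mathcal C|}m,\frac1{k^2}\Big\}.$$

*Proof.* Write $w=(x,y)\in\mathbb R^{N-1}\times\mathbb R$ and take $L=k$. For $z\in\{\pm1\}^{\mathcal C}$, let
$$\phi_z(x,y)=\max_{A\in\mathcal C}\Big\{\frac{\langle e_A,x\rangle}{4\sqrt k}+\frac{z_Ay}{16}\Big\}.$$
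Under $\mathcal D_N$, the $z_A$ are independent with means $b_A\in[0,1/k]$. We claim that $u(\alpha^A)$ equals
$$u_A=\Big(\frac{3e_A}{8\sqrt k},\ -\frac{b_A}{32}\Big).$$
Let $g_z=(e_A/(4\sqrt k),\ z_A/16)$. Then $u_A-g_z/k=(c\,e_A/\sqrt k,\ y')$, where $c\ge1/8$ and $|y'|\le3/(32k)$. At this point, piece $A$ of $\phi_z$ exceeds every other piece by at least
$$\frac1{64k}-\frac3{256k}>0.$$
Thus $\nabla\phi_z^L(u_A)=g_z$ for every $z$. The gradient of (6) at $u_A$ is $u_A-w_A+\frac12\mathbb Eg_z=0$, which proves the claim.

Let $\hat b_A$ be $-32$ times the last coordinate of $h(\alpha^A)$. By strong convexity,
$$\max_A\mathcal E_{\alpha^A}(h(\alpha^A))\ge\|\hat b-b\|_\infty^2/2048.$$
Put $\eta^2=\min\{k^{-2},\log|\mathcal C|/(16m)\}$. Consider the hypothesis $b=0$ and the $|\mathcal C|$ alternatives with a single nonzero entry $\eta$. They are $\eta$-separated in $\ell_\infty$. Under each alternative, the sample has KL divergence at most $m\eta^2\le\frac1{16}\log|\mathcal C|$ from its law under $b=0$. Under these conditions, Fano's method [17, Theorem 2.5] shows that $\|\hat b-b\|_\infty\ge\eta/2$ with probability at least $1/4$ under one of the hypotheses. ∎

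### B.2 A Lower Bound for Accurate Predictors

**Proposition 2.** *Let $k\le m$, and suppose that $\ell=\min\{\kappa-1,\sqrt k\}$ satisfies $\ell^3\ge32m$. There are a loss and sources such that, with probability at least $1-1/e$, some $\alpha$ has*
$$\mathcal E_\alpha(w)\gtrsim\ell/m\quad\text{for every }w\in\mathcal W\text{ with }\|w-w^*(\alpha)\|^2\le\frac1{256k}.$$

*Proof.* Work in $\mathbb R^{N-1}$. Take $|\mathcal C|=2^k$, $L=\kappa-1$ and $\tau=1/(4\sqrt k)$, so that $w_A=2\tau e_A$. Under $\mathcal D_N$, let the $z_A$ be independent Bernoulli variables with mean $p=k/(2m)\le1/2$. Define
$$\phi_z(w)=\max_{A\in\mathcal C}\ z_A\big(\langle e_A,w\rangle-\tau\big)_+ .$$
Call $A$ *unseen* if $z_A=0$ in all $m$ samples of source $N$. This has probability $(1-p)^m\ge4^{-pm}=2^{-k}$, independently over $A$. So some $A$ is unseen with probability at least $1-1/e$.

Fix an unseen $A$. Since $\langle e_B,w_A\rangle\le\tau$ for $B\ne A$, the nonnegative function $\phi_z^L$ vanishes at $w_A$ for every observed $z$. By the empirical version of (6), $w^*(\alpha^A)=w_A$.

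Before rescaling, the condition on $w$ reads $\|w-w_A\|\le\tau/2$. It implies $\langle e_A,w\rangle-\tau\ge\tau/2$. The envelope of $s\mapsto s_+$ is at least $\frac12\min\{Ls^2,s\}$ for $s>0$. Whenever $z_A=1$, we therefore have
$$\phi_z^L(w)\ge\tfrac12\min\{L\tau^2/4,\ \tau/2\}\ge\frac\ell{128k}.$$
Every $\phi_z^L$ vanishes at $w_A/2$. Comparing $w$ with this point in (6) gives
$$\mathcal E_{\alpha^A}(w)\ge\frac p2\cdot\frac\ell{128k}-\frac{\tau^2}2=\frac\ell{512m}-\frac1{32k}\ge\frac\ell{1024m},$$
where the last step uses $k\ell\ge\ell^3\ge32m$. ∎

## C Proofs of the Minimax Rates

### C.1 Proof of Theorem 3

**Upper bound.** Take $\delta=1/m$ and $K=\lceil\max\{n^{2/3},\ n/\kappa,\ 24/\varepsilon\}\rceil$, with $K=\infty$ if $\varepsilon=0$. Any choice $h(\alpha)\in V_K(\alpha)$ is $\varepsilon$-accurate. We have $1/K\le\min\{n^{1/3},\kappa\}/n$ and $\min\{\sqrt{n/\kappa},\kappa\}\le n^{1/3}$. For $n\ge1$, Theorem 2 therefore gives
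$$\mathbb E\sup_\alpha\mathcal E_\alpha(h(\alpha))\lesssim\frac{\log^2m}n\min\{\kappa,\sqrt n,n^{1/3}+\varepsilon^{-1/2}\},\tag{7}$$
since the failure event contributes at most $2/m$. For $n<1$, (7) is trivial. Substituting $n=m/\log(2Nm^2)$ proves the bound.

**Lower bound.** Proposition 1 with $k=\lfloor\min\{\kappa-1,m^{1/3}\}\rfloor$ and $|\mathcal C|=2^k$ gives
$$\mathfrak R(\varepsilon)\gtrsim\min\{\kappa,m^{1/3}\}/m.\tag{8}$$
If $\varepsilon>1/256$, this suffices. Otherwise take $k=\min\{m,\lfloor1/(256\varepsilon)\rfloor\}\ge1$ and $\ell=\min\{\kappa-1,\sqrt k\}$. Then $H\lesssim\min\{\kappa,m^{1/3}\}+\ell$. If $\ell^3<32m$, then $\ell\lesssim\min\{\kappa,m^{1/3}\}$ and (8) again suffices. If $\ell^3\ge32m$, Proposition 2 gives $\mathfrak R(\varepsilon)\gtrsim\ell/m$, which we combine with (8). ∎

### C.2 Proof of Theorem 4

**Upper bound.** The term $m$ follows from $\mathcal E_\alpha\le2$. The terms $\kappa\log N$ and $m^{1/3}\log^{2/3}N$ follow from (7) with $\varepsilon=\infty$, because $\log(2Nm^2)\lesssim\log N\log m$.

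The other two terms follow from a known tail bound for one-pass SGD [18], whose short proof we include. Fix $\alpha$ and run $m$ steps with $g_t=\sum_j\alpha_j\nabla f(x_t;z_{j,t})$. Put
$$\zeta_t=Q\nabla f(x_t)-g_t,\qquad r_t=\|x_t-u\|,\qquad Z=\sum_t\beta_t\mathcal E_\alpha(x_t).$$
The averaged iterate has excess risk at most $Z$. Strong convexity and (1) give
$$\tfrac12\sum_t\beta_tr_t^2\ \le\ Z\ \le\ \frac2{m+1}+\sum_t\beta_t\langle\zeta_t,x_t-u\rangle.$$
Writing $Z=2Z-Z$, we obtain
$$Z\le\frac4{m+1}+\sum_t\beta_t\Big(2\langle\zeta_t,x_t-u\rangle-\tfrac12r_t^2\Big).$$
Given the past, $\langle\zeta_t,x_t-u\rangle$ is centered and lies in an interval of length $2r_t$. For $\lambda=(m+1)/8$ we have $\lambda\beta_t\le1/4$, so Hoeffding's lemma yields $\mathbb Ee^{\lambda Z}\le e^{1/2}$. The expected maximum over $M$ targets is thus at most $(8\log M+4)/(m+1)$.

For the term $N$, apply this to a $1/m$-net of $\Delta^N$ in $\ell_1$ of size at most $(3m)^N$, and serve each target with the model of its nearest net point. This adds at most $2/m$, since $|\mathcal E_\alpha(w)-\mathcal E_{\alpha'}(w)|\le2\|\alpha-\alpha'\|_1$.

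**Lower bound.** Apply Proposition 1 with
$$k=\max\Big\{1,\Big\lfloor\min\Big\{\kappa-1,\ \frac{N-1}{16},\ \Big(\frac m{\log N}\Big)^{1/3}\Big\}\Big\rfloor\Big\},\qquad|\mathcal C|=\min\Big\{M,\Big\lceil\Big(\frac{N-1}{4k}\Big)^{k/2}\Big\rceil\Big\}.$$
Then $k^{-2}\ge\min\{1,(\log N/m)^{2/3}\}\ge H_M/m$. Since $(N-1)/(4k)\ge4$ and $k\le m^{1/3}$, we also have $\log\frac{N-1}{4k}\gtrsim\log N/\log m$. Hence $\log|\mathcal C|\gtrsim H_M/\log m$, which completes the proof. ∎
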